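\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}[1]{\overline{#1}}

\begin{document}

\title{Some nonlinear characterizations of weakly Lindel\"of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proper lower semicontinuous convex function on a Banach space is the supremum of its continuous affine minorants. We determine the spaces in which this fact has a nonconvex counterpart: every $(-\infty,+\infty]$--valued function that is weakly lower semicontinuous on bounded sets is a supremum of functions weakly continuous on bounded sets iff the space is weakly Lindel\"of. In topological terms, the bounded weak topology of a Banach space is regular iff the space is weakly Lindel\"of. In particular it is not regular on $\ell_\infty$ or $BV[0,1]$. The same spaces are characterized by an alternative of Weierstrass type for coercive, Lipschitz, weakly lower semicontinuous functions. We also strengthen theorems of Corson and Reznichenko: a Banach space is weakly Lindel\"of as soon as its unit ball is weakly normal or weakly countably paracompact. In spaces not containing $\ell_1$, the characterization by suprema also holds for sequentially weakly lower semicontinuous functions.
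\end{abstract}

\maketitle

\section{Introduction and the main results}

All spaces in this paper are real, and $\N=\{1,2,\dots\}$. The letter $E$ denotes a Banach space, and $B$ and $B^{**}$ are the closed unit balls of $E$ and $E^{**}$.

We begin with the terminology. A function $f:E\to(-\infty,+\infty]$ is called:
\begin{enumerate}[(1)]
\item weakly lower semicontinuous (w.l.s.c) if its sublevel sets are weakly closed.
\item boundedly weakly lower semicontinuous (b.w.l.s.c) if its restriction to each bounded set is lower semicontinuous for the relative weak topology.
\item sequentially weakly lower semicontinuous (s.w.l.s.c) if its sublevel sets are sequentially weakly closed.
\item b.w.\ continuous (respectively, s.w.\ continuous) if it is real--valued and both $f$ and $-f$ are b.w.l.s.c (respectively, s.w.l.s.c).
\item coercive if $f(x)\to+\infty$ as $\|x\|\to+\infty$.
\end{enumerate}
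A \emph{minorant} of $f$ is a real--valued function $h\le f$ on $E$. A subset of $E$ is \emph{weakly Lindel\"of} if each cover of it by weakly open sets has a countable subcover. Weakly compactly generated spaces, among them all separable and all reflexive spaces, are weakly Lindel\"of.

The \emph{bounded weak topology} $bw$ is the topology in which a set $A$ is closed iff $A\cap nB$ is weakly closed for every $n\in\N$. It is invariant under translations and dilations, lies between the weak and the norm topologies, and agrees with the weak topology on bounded sets. Its lower semicontinuous functions are exactly the b.w.l.s.c ones.

Tang, Zhang and Guo \cite{TZG} showed that the standard existence theorems of the direct method are valid only in reflexive spaces. One form of their result is the following.

\begin{prop}[{\cite[Theorems 1.7 and 1.8]{TZG}}]\label{p:tzg}
$E$ is reflexive iff every coercive Lipschitz w.l.s.c function on $E$ attains its infimum.
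\end{prop}

Two tools for bounding a function from below are used in \cite{TZG}: the continuous affine minorants of a convex function, and the inf--convolutions $f\,\square\,n\|\cdot\|$. Affine minorants are weakly continuous, but they require convexity. Inf--convolutions need no convexity, but in general they are only norm continuous. This suggests asking for both advantages at once. \emph{In which spaces can a nonconvex functional of the direct method be minorized by, and recovered from, functions that are continuous under bounded weak convergence?}

For bounded functions the recovery problem is the problem of whether $bw$ is completely regular. Ferrera \cite{Fer}, in his study of the space of b.w.\ continuous functions, treated the favourable case of a weakly normal $E$, in which $bw$ is normal. Regularity is not automatic, because of the next result.

\begin{prop}[Wheeler \cite{Whe} for $c_0$; G\'omez Gil \cite{Gom}]\label{p:gom}
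The topology $bw$ is locally convex iff $E$ is reflexive.
\end{prop}

See \cite{GG} for the sequential analogue and \cite{Wro} for a survey. We know of no earlier example of a Banach space on which $bw$ fails to be regular. The weak topology itself is always completely regular, and the following is known about its stronger separation and covering properties.

\begin{prop}[Corson \cite{Cor2}; Reznichenko \cite{Rez} with Baturov \cite{Bat}]\label{p:cr}
$E$ is weakly Lindel\"of iff it is weakly paracompact iff it is weakly normal.
\end{prop}

A simple example shows the kind of obstruction that we have to find in general.

\begin{exam}\label{ex}
Let $E=\ell_1[0,1]$, the space of summable families indexed by $[0,1]$, with unit vectors $e_t$. Put $f(e_s+e_t)=-1/|s-t|$ for $s\ne t$, and $f=+\infty$ elsewhere. The weak and norm topologies agree on the weakly closed set $\{x\ge0:\sum_t x_t=2\}$, so every subset of the domain of $f$ is weakly closed. Hence $f$ is w.l.s.c, and it is clearly coercive.

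Suppose that $h$ is a b.w.\ continuous minorant of $f$. By Corollary \ref{c:dep} below, $h$ is continuous on $2B$ for pointwise convergence on some countable set $\Gamma\subset E^*$. An uncountable subset of a second countable space has a nonisolated point. So there are $s$ and $t_k\ne s$ such that $t_k\to s$ and $e_{t_k}\to e_s$ pointwise on $\Gamma$. Then $h(2e_s)=\lim_kh(e_s+e_{t_k})=-\infty$, which is absurd.
\end{exam}

Comparing the diagonal of the square of a discrete set with its complement is an idea of Corson \cite{Cor1,Cor2}, and using convexity to dispense with the square of the space goes back to Reznichenko \cite{Rez}. Two further difficulties arise here. First, the sums of pairs of points of a weakly closed discrete set need not form a weakly closed set. Second, regularity only separates a closed set from one point, which on bounded sets is always possible. We overcome the first difficulty by applying the hypothesis twice, the first time to gain a uniform distance in the bidual (Proposition \ref{p:key}). For the second we move closed sets far from the origin in a way that countably many functionals cannot detect (Lemma \ref{l:push}).

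Our main results follow. Theorem \ref{t:fun} answers the question above, Theorem \ref{t:top} strengthens Proposition \ref{p:cr}, and Theorem \ref{t:set} treats arbitrary bounded sets. In each of them the new content is that the other statements imply (1). The implications from (1) use standard arguments.

\begin{thm}\label{t:fun}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $E$ is weakly Lindel\"of.
\item Each b.w.l.s.c function $f:E\to(-\infty,+\infty]$ is the pointwise supremum of its b.w.\ continuous minorants of class $C^\infty$.
\item Each b.w.l.s.c function $f:E\to[0,1]$ is the pointwise supremum of its b.w.\ continuous minorants.
\item The topology $bw$ is regular.
\item Each w.l.s.c function $f:E\to(-\infty,+\infty]$ has a weakly continuous minorant.
\item Each coercive w.l.s.c function $f:E\to\R$ has a b.w.\ continuous minorant.
\item For each coercive Lipschitz w.l.s.c function $f:E\to\R$, either $f$ attains its infimum $m$, or $m<h\le f$ on $E$ for some b.w.\ continuous function $h$.
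\end{enumerate}
\end{thm}

By Proposition \ref{p:tzg}, reflexivity is the case in which the first alternative in (7) always occurs.

\begin{thm}\label{t:top}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $E$ is weakly Lindel\"of.
\item The topology $bw$ is paracompact.
\item $B$ is normal in the weak topology.
\item $E$ is countably paracompact in the weak topology.
\item $B$ is countably paracompact in the weak topology.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:set}
For a bounded subset $C$ of a Banach space $E$, not assumed closed or convex, the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $C$ is weakly Lindel\"of.
\item Each w.l.s.c function $f:E\to[0,+\infty]$ with $f>0$ on $C$ has a weakly continuous minorant $h$ with $h>0$ on $C$.
\item Each coercive Lipschitz w.l.s.c function $f:E\to[0,+\infty)$ with $f>0$ on $C$ has a b.w.\ continuous minorant $h$ with $h>0$ on $C$.
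\item For each bounded weakly closed set $A$ disjoint from $C$ there is a b.w.\ continuous function $h$ on $E$ with $h\le0$ on $A$ and $h>0$ on $C$.
\end{enumerate}
\end{thm}

The first corollary concerns the s.w.l.s.c functions studied in \cite{TZG}. The second tells when a single increasing sequence suffices, as it does for inf--convolutions.

\begin{cor}\label{c:seq}
Let $E$ contain no isomorphic copy of $\ell_1$. Then $E$ is weakly Lindel\"of iff each s.w.l.s.c function $f:E\to(-\infty,+\infty]$ is a supremum of s.w.\ continuous functions, iff each coercive s.w.l.s.c function $f:E\to\R$ has an s.w.\ continuous minorant.
\end{cor}

\begin{cor}\label{c:her}
Each b.w.l.s.c function $f:E\to(-\infty,+\infty]$ is the pointwise limit of a nondecreasing sequence of b.w.\ continuous functions iff every subset of $E$ is weakly Lindel\"of.
\end{cor}

Section \ref{s:pre} contains the constructions and a criterion for the weak Lindel\"of property. In Section \ref{s:pro} we deduce the main results and discuss examples and the limits of the hypotheses.

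\section{Preliminaries on weak closures and countable sets of functionals}\label{s:pre}

For a bounded set $A\subset E$, let $\cl A$ be its weak closure in $E$ and $\cl A^{\,*}$ its weak$^*$ closure in $E^{**}$. The latter is weak$^*$ compact, and $\cl A=E\cap\cl A^{\,*}$.

For a countable set $\Gamma\subset E^*$, the \emph{$\Gamma$--topology} on $E$ is the topology of pointwise convergence on $\Gamma$. It is second countable, though not necessarily Hausdorff. We write $\cl A^{\,\Gamma}$ for the closure of $A$ in this topology. This set is weakly closed, and it decreases when $\Gamma$ is enlarged.

The first lemma is a version for balls of Bockstein's theorem on open subsets of products \cite{Boc}. The usual proof of that theorem rests on the countable chain condition, which a ball may fail. We enlarge the radius instead.

\begin{lem}\label{l:dep}
Let $r>0$ and let $U$ be a relatively weakly open subset of $3rB$. Then there is a countable set $\Gamma\subset E^*$ such that
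\[
rB\cap\cl{U\cap rB}^{\,\Gamma}\subset\cl U .
\]
\end{lem}

\begin{proof}
We may take $r=1$. For each $y\in U\cap B$ choose a finite set $F_y\subset E^*$ whose common kernel $N_y$ satisfies
\begin{equation}\label{e:slice}
y+(N_y\cap2B)\subset U .
\end{equation}
Starting with $Y_0=\emptyset$, choose countable sets $Y_0\subset Y_1\subset\dots\subset U\cap B$ such that $Y_{n+1}$ is dense in $U\cap B$ for the $\Gamma_n$--topology, where $\Gamma_n=\bigcup_{y\in Y_n}F_y$. Put $Y=\bigcup_nY_n$ and $\Gamma=\bigcup_n\Gamma_n$. Each finite subset of $\Gamma$ lies in some $\Gamma_n$, so $Y$ is dense in $U\cap B$ for the $\Gamma$--topology.

Let $x\in B\cap\cl{U\cap B}^{\,\Gamma}=B\cap\cl Y^{\,\Gamma}$. By compactness some $z\in\cl Y^{\,*}$ agrees with $x$ on $\Gamma$. Then $v=x-z$ belongs to $2B^{**}$ and vanishes on $\Gamma$. For each $y\in Y$ we thus have $v\in F_y^\perp=N_y^{\perp\perp}$, and Goldstine's theorem for $N_y$ gives $v\in\cl{N_y\cap2B}^{\,*}$. By \eqref{e:slice}, $Y+v\subset\cl U^{\,*}$. Hence $x=z+v\in E\cap\cl U^{\,*}=\cl U$.
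\end{proof}

\begin{cor}\label{c:dep}
The following statements hold:
\begin{enumerate}[\rm(1)]
\item If $h$ is b.w.\ continuous, then for some countable $\Gamma\subset E^*$ the restriction of $h$ to every bounded set is continuous for the $\Gamma$--topology.
\item Let $r\ge1$ and $A\subset rB$. If $A$ and $B$ have disjoint relatively weakly open neighbourhoods in $3rB$, then $B\cap\cl A^{\,\Gamma}=\emptyset$ for some countable $\Gamma\subset E^*$.
\end{enumerate}
\end{cor}

\begin{proof}
(1). Apply Lemma \ref{l:dep} to the sets $\{x\in3rB:\varepsilon h(x)<q\}$ for all $r\in\N$, $q\in\mathbb Q$ and $\varepsilon=\pm1$. Let $\Gamma$ be the union of the resulting sets of functionals. For $c\in\R$, the relative $\Gamma$--closure of $\{x\in rB:\varepsilon h(x)\le c\}$ in $rB$ lies in $\{\varepsilon h\le q\}$ for every rational $q>c$. So this sublevel set is relatively $\Gamma$--closed.

(2). Apply Lemma \ref{l:dep} to the given neighbourhood $U$ of $A$, noting that $\cl U\cap B=\emptyset$.
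\end{proof}

The next lemma provides a substitute for a normalized weakly null sequence that is available in Schur spaces too.

\begin{lem}\label{l:iso}
If $E$ is infinite--dimensional, there is a countable bounded set $S\subset E\setminus\{0\}$ such that $0\in\cl S$ and $\|v\|\ge1$ for every $v\in\cl S^{\,*}\setminus\{0\}$.
\end{lem}

\begin{proof}
Take a bounded sequence $(e_n)$ with $\|e_i-e_j\|\ge1$ for $i\ne j$. By Rosenthal's theorem \cite{Ros1} we may assume that it is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$. In the first case $S=\{e_{n+1}-e_n:n\in\N\}$ works, because $\cl S^{\,*}=S\cup\{0\}$.

In the second case rescale so that $\|\sum a_ne_n\|\ge\sum|a_n|$ for all finite sums, and put $S=\{e_i-e_j:i\ne j\}$. Any finitely many functionals converge along a common subsequence of $(e_n)$, so $0\in\cl S$. Each $v\in\cl S^{\,*}$ is a difference of weak$^*$ limits, $v=\lim_{\mathcal U}e_i-\lim_{\mathcal V}e_j$, for ultrafilters $\mathcal U,\mathcal V$ on $\N$. If $v\ne0$, there is a set $M\in\mathcal U\setminus\mathcal V$. The Hahn--Banach theorem gives $x^*\in E^*$ with $\|x^*\|\le1$, $x^*(e_n)=1$ for $n\in M$ and $x^*(e_n)=0$ otherwise. Thus $\|v\|\ge v(x^*)=1$.
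\end{proof}

\begin{lem}\label{l:push}
Let $E$ be infinite--dimensional, let $(P_n)$ be a decreasing sequence of weakly closed subsets of $B$, and let $R>0$. Then there is a bounded weakly closed set $A$ such that
\[
A\cap RB\subset\bigcap_nP_n
\qquad\text{and}\qquad
\bigcap_n\cl{P_n}^{\,\Gamma}\subset\cl A^{\,\Gamma}
\quad\text{for every countable }\Gamma\subset E^*.
\]
\end{lem}

\begin{proof}
Enumerate the set of Lemma \ref{l:iso} as $S=\{y_n:n\in\N\}$, and let $A$ be the weak closure of
\[
\bigcup_n\bigl(P_n+(R+2)y_n\bigr).
\]
Let $x\in A\cap RB$ be the weak limit of a net $p_i+(R+2)y_{n_i}$ with $p_i\in P_{n_i}$. Passing to a subnet, we may suppose that $p_i\to p\in B^{**}$ and $y_{n_i}\to v\in\cl S^{\,*}$ in the weak$^*$ topology. Then $(R+2)\|v\|=\|x-p\|\le R+1$, so $v=0$ and $x=p$. Since no $y_n$ is zero, $n_i\to\infty$. Hence $x\in\cl{P_n}=P_n$ for all $n$.

If $x\in\bigcap_n\cl{P_n}^{\,\Gamma}$, then $x+(R+2)y_n\in\cl A^{\,\Gamma}$ for every $n$. As $\cl A^{\,\Gamma}$ is weakly closed and $0\in\cl S$, we get $x\in\cl A^{\,\Gamma}$.
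\end{proof}

We need the following theorem of Baturov. It applies to any subset of $E$ with the weak topology, by taking for $K$ the dual unit ball with the weak$^*$ topology.

\begin{lem}[{\cite{Bat}; see \cite[Section III.6]{Arh}}]\label{l:bat}
Let $K$ be a compact Hausdorff space and let $Y\subset C(K)$ carry the topology of pointwise convergence. If $Y$ is not Lindel\"of, then it has an uncountable subset with no accumulation point in $Y$.
\end{lem}

Let us say that a set $C\subset B$ has \emph{property} (P) if, for every decreasing sequence $(P_n)$ of weakly closed subsets of $B$,
\begin{equation}\tag{P}
C\cap\bigcap_nP_n=\emptyset
\quad\Longrightarrow\quad
C\cap\bigcap_n\cl{P_n}^{\,\Gamma}=\emptyset\ \text{ for some countable }\Gamma\subset E^*.
\end{equation}
All the converse implications in the main theorems pass through the next result.

\begin{prop}\label{p:key}
A set $C\subset B$ with property {\rm(P)} is weakly Lindel\"of.
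\end{prop}

\begin{proof}
Suppose not. By Lemma \ref{l:bat} there is a set $D\subset C$ of cardinality $\aleph_1$ with no weak accumulation point in $C$. Let $Z\subset B^{**}$ be the set of weak$^*$ accumulation points of $D$. It is weak$^*$ compact and disjoint from $C$.

\emph{Step 1: a convex set at positive distance from $Z$.} The sets
\[
P_n=B\cap(Z+n^{-1}B^{**})
\]
are weakly closed and decreasing. Their intersection is $B\cap Z$, which misses $C$. Let $\Gamma$ be given by (P). Then each $d\in D$ has a $\Gamma$--neighbourhood that misses some $P_n$. We can take this neighbourhood to be a finite intersection of sets $\{a\le x^*\le b\}$ with $x^*\in\Gamma$ and $a,b\in\mathbb Q$. There are only countably many such intersections. Consequently there are $n\in\N$ and a weakly closed convex set $V\subset B$ such that
\begin{equation}\label{e:V}
V\cap P_n=\emptyset\qquad\text{and}\qquad V\cap D\text{ is uncountable}.
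\end{equation}
In particular $V\cap Z=\emptyset$.

\emph{Step 2: a locally finite square.} Write $V\cap D=\{d_t:t\in T\}$, where $T\subset\R$ and $t\mapsto d_t$ is injective. For $s,t\in T$ put
\[
x_{s,t}=d_s+\frac1{2n}(d_t-d_s)\in V .
\]
We claim that every point of $E$ has a weak neighbourhood containing $x_{s,t}$ for only finitely many pairs $(s,t)$.

Otherwise $x_{s,t}$ converges weakly to some $x\in E$ along a free ultrafilter $\mathcal U$ on $T\times T$, and then $x\in V$. Let $z$ and $z'$ be the weak$^*$ limits of $d_s$ and $d_t$ along $\mathcal U$. We have
\[
x=z+\frac1{2n}(z'-z),\qquad\text{so}\qquad\|x-z\|\le\frac1n .
\]
Since $x\notin P_n$ by \eqref{e:V}, it follows that $z\notin Z$. The first projection of $\mathcal U$ is therefore a principal ultrafilter, and $z\in E$. Then $z'=z+2n(x-z)$ lies in $E\cap\cl V^{\,*}=V$, so $z'\notin Z$. Hence the second projection of $\mathcal U$ is principal as well. This makes $\mathcal U$ principal, a contradiction which proves the claim.

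\emph{Step 3: approaching the diagonal.} By Step 2 the decreasing sets
\[
Q_m=\{x_{s,t}:s,t\in T,\ 0<|s-t|\le1/m\}\subset B
\]
are weakly closed. Their intersection is empty, because a given point equals $x_{s,t}$ for only finitely many pairs. A second application of (P) gives a countable set $\Gamma'$ with $C\cap\bigcap_m\cl{Q_m}^{\,\Gamma'}=\emptyset$.

Give $E$ the $\Gamma'$--topology. The uncountable subset $\{(d_t,t):t\in T\}$ of the second countable space $E\times\R$ has a nonisolated point $(d_s,s)$. So there are $t_k\in T\setminus\{s\}$ such that $t_k\to s$ and $d_{t_k}\to d_s$ pointwise on $\Gamma'$. Then also $x_{s,t_k}\to d_s$ pointwise on $\Gamma'$, and for each $m$ we have $x_{s,t_k}\in Q_m$ when $k$ is large. Thus $d_s\in C\cap\bigcap_m\cl{Q_m}^{\,\Gamma'}$, a contradiction.
\end{proof}

As in \cite{TZG}, Lipschitz test functions will come from inf--convolution with the norm. We form it in the bidual, where it retains weak lower semicontinuity.

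\begin{lem}\label{l:dist}
Let $A\subset E$ be nonempty, bounded and weakly closed. Then
\[
\delta_A(x)=\inf\{\|x-z\|:z\in\cl A^{\,*}\}
\]
is a coercive $1$--Lipschitz w.l.s.c function on $E$ that vanishes exactly on $A$.
\end{lem}

\begin{proof}
The infimum is attained by weak$^*$ compactness. So for $t\ge0$ we have $\{\delta_A\le t\}=E\cap(\cl A^{\,*}+tB^{**})$. This set is bounded and weakly closed, and it equals $A$ when $t=0$. Any distance function is $1$--Lipschitz.
\end{proof}

Finally, call $g:E\to\R$ \emph{elementary} if each point has a weak neighbourhood on which $g=\varphi(x_1^*,\dots,x_m^*)$ for some $x_i^*\in E^*$ and $\varphi\in C^\infty(\R^m)$. Elementary functions form an algebra, and they are weakly continuous and of class $C^\infty$.

\begin{lem}\label{l:pos}
Let $E$ be weakly Lindel\"of. Then the following statements hold:
\begin{enumerate}[\rm(1)]
\item For disjoint weakly closed sets $P,Q$ there is an elementary $g:E\to[0,1]$ with $g=1$ on $P$ and $g=0$ on $Q$.
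\item For each w.l.s.c $f:E\to(-\infty,+\infty]$ there is an elementary $u$ with $u<f$.
\item Let $f:E\to(-\infty,+\infty]$ be b.w.l.s.c, $x_0\in E$ and $-\infty<c<f(x_0)$. Then $f$ has a b.w.\ continuous minorant $h$ of class $C^\infty$ with $h(x_0)=c$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider a weakly open cover of $E$. By the Lindel\"of property there are elementary functions $\psi_n:E\to[0,1]$, each vanishing outside some member of the cover, such that the weak interiors of the sets $\{\psi_n=1\}$ cover $E$. The functions $\rho_n=\psi_n\prod_{j<n}(1-\psi_j)$ form a partition of unity that is locally finite in the weak topology.

(1). Use the cover $\{E\setminus P,E\setminus Q\}$, and let $g$ be the sum of those $\rho_n$ that vanish on $Q$.

(2). Use the cover by the sets $\{f>-k\}$, $k\in\N$. Choose $k_n$ such that $\rho_n$ vanishes outside $\{f>-k_n\}$, and take $u=-\sum_nk_n\rho_n$.

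(3). By translation, assume $x_0=0$. We construct elementary functions $h_n$, $n\ge0$, such that $h_n<f$ and $h_{n+1}=h_n$ on $nB$. Start with $h_0\equiv c$. Given $h_n$, the set
\[
Q=\{x\in(n+1)B:f(x)\le h_n(x)\}
\]
is weakly closed and disjoint from $nB$. Take $g$ from (1) with $P=nB$. The function equal to $f$ on $(n+1)B$ and to $+\infty$ elsewhere is w.l.s.c, so (2) gives an elementary $u$ with $u<f$ on $(n+1)B$. Put $h_{n+1}=gh_n+(1-g)u$. On $Q$ it equals $u$, and on $(n+1)B\setminus Q$ both $h_n$ and $u$ are less than $f$. This completes the induction.

The function $h$ that equals $h_n$ on $nB$ for every $n$ has the required properties.
\end{proof}

\section{Proofs of the main results and some concluding remarks}\label{s:pro}

Every subset of a finite--dimensional space is Lindel\"of. When proving that a statement implies (1), we may therefore assume that $E$ is infinite--dimensional.

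\begin{proof}[Proof of Theorem \ref{t:fun}]
$(1)\Rightarrow(2)$ is Lemma \ref{l:pos}(3), and $(2)\Rightarrow(3)$ is trivial.

$(3)\Rightarrow(4)$. Let $A$ be $bw$--closed and $x\notin A$. The characteristic function of $E\setminus A$ is b.w.l.s.c, so it has a b.w.\ continuous minorant $h$ with $h(x)>1/2$. The $bw$--open sets $\{h>1/2\}$ and $\{h<1/2\}$ separate $x$ from $A$.

$(4)\Rightarrow(1)$. It suffices to show that $B$ has property (P). Indeed, $B$ is then weakly Lindel\"of by Proposition \ref{p:key}, and so is $E=\bigcup_nnB$.

Let $(P_n)$ be a decreasing sequence of weakly closed subsets of $B$ with empty intersection. For $k\in\N$ let $A_k$ be the set given by Lemma \ref{l:push} with $R=k^2$. Then $k^{-1}A_k$ is weakly closed and disjoint from $kB$. Hence
\[
A=\bigcup_kk^{-1}A_k
\]
is $bw$--closed and does not contain $0$. (Unions of closed sets receding to infinity also underlie the proofs of Proposition \ref{p:gom}.) By (4) there are disjoint $bw$--open sets $U\supset A$ and $W\ni0$. Since $W$ is norm open, $k^{-1}B\subset W$ for some $k$. Thus $kU$ and $kW$ are disjoint $bw$--open neighbourhoods of $A_k$ and $B$.

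Choose $r\ge1$ with $A_k\subset rB$ and intersect these neighbourhoods with $3rB$. Corollary \ref{c:dep}(2) gives a countable $\Gamma$ with $B\cap\cl{A_k}^{\,\Gamma}=\emptyset$. By Lemma \ref{l:push}, $B\cap\bigcap_n\cl{P_n}^{\,\Gamma}=\emptyset$, as required.

$(1)\Rightarrow(5)$ is Lemma \ref{l:pos}(2), and $(5)\Rightarrow(6)$ is trivial.

$(6)\Rightarrow(7)$. The infimum $m$ of a coercive Lipschitz function is finite. If it is not attained, then $\log(f-m)$ is real--valued, coercive and w.l.s.c. Take a b.w.\ continuous minorant $u$ of it and put $h=m+e^u$.

$(7)\Rightarrow(1)$. Again we verify (P) for $B$. Let $(P_n)$ be as above. We may assume that all $P_n$ are nonempty. By Lemma \ref{l:dist}, the function
\[
f=\sum_{n=1}^\infty2^{-n}\delta_{P_n}
\]
is $1$--Lipschitz, w.l.s.c and strictly positive. It is coercive because $f(x)\ge\|x\|-1$. On $P_n$ the first $n$ terms vanish, so $f\le2^{1-n}$ there. Hence $\inf f=0$, and the infimum is not attained.

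By (7) there is a b.w.\ continuous $h$ with $0<h\le f$. Take $\Gamma$ from Corollary \ref{c:dep}(1). Then $h\le2^{1-n}$ on $B\cap\cl{P_n}^{\,\Gamma}$. Since $h>0$, these sets have empty intersection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:top}]
$(1)\Rightarrow(2)$. The topology $bw$ is Lindel\"of because each $nB$ is, and it is regular by Theorem \ref{t:fun}. Regular Lindel\"of spaces are paracompact. The same fact, applied to the weak topology, gives $(1)\Rightarrow(4)$.

$(2)\Rightarrow(3)$ and $(4)\Rightarrow(5)$. Paracompact Hausdorff spaces are normal, and both normality and countable paracompactness pass to closed subspaces.

For the two remaining implications we verify (P) for $B$. Let $(P_n)$ be a decreasing sequence of weakly closed subsets of $B$ with empty intersection.

$(3)\Rightarrow(1)$. Take $A$ from Lemma \ref{l:push} with $R=1$, and $r\ge1$ with $A\subset rB$. The sets $A$ and $B$ are disjoint and weakly closed. The ball $3rB$ is weakly homeomorphic to $B$, hence weakly normal. By Corollary \ref{c:dep}(2) there is a countable $\Gamma$ such that
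\[
B\cap\bigcap_n\cl{P_n}^{\,\Gamma}\subset B\cap\cl A^{\,\Gamma}=\emptyset .
\]

$(5)\Rightarrow(1)$. In a countably paracompact space, a decreasing sequence of closed sets with empty intersection has open neighbourhoods whose closures have empty intersection \cite[Theorem 5.2.1]{Eng}. So there are relatively weakly open sets $U_n\subset3B$ with $P_n\subset U_n$ and $\bigcap_n\cl{U_n}=\emptyset$. Apply Lemma \ref{l:dep} to each $U_n$, and let $\Gamma$ be the union of the resulting sets. Then $B\cap\cl{P_n}^{\,\Gamma}\subset\cl{U_n}$ for all $n$, which gives (P).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:set}]
All four statements are invariant under dilation, so we assume $C\subset B$.

$(1)\Rightarrow(2)$. The weak topology is completely regular. So for each $c\in C$ there is a weakly continuous $\psi_c$ with $0\le\psi_c\le\min\{f,1\}$ and $\psi_c(c)>0$. Countably many of the sets $\{\psi_c>0\}$, say those with $c=c_n$, cover $C$. Take $h=\sum_n2^{-n}\psi_{c_n}$.

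$(2)\Rightarrow(3)$ is trivial.

$(3)\Rightarrow(4)$. If $A$ is empty, take $h\equiv1$. Otherwise apply (3) to the function $\delta_A$ of Lemma \ref{l:dist}.

$(4)\Rightarrow(1)$. Let $(P_n)$ be a decreasing sequence of weakly closed subsets of $B$ with $C\cap\bigcap_nP_n=\emptyset$. The set $A$ given by Lemma \ref{l:push} with $R=1$ is disjoint from $C$. Take $h$ from (4) and $\Gamma$ from Corollary \ref{c:dep}(1). Since $h$ is $\Gamma$--continuous on the bounded set $A\cup C$, we have $C\cap\cl A^{\,\Gamma}=\emptyset$. Therefore $C\cap\bigcap_n\cl{P_n}^{\,\Gamma}=\emptyset$. So $C$ has property (P), and Proposition \ref{p:key} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:seq}]
In a space not containing $\ell_1$, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. This is proved in \cite{Ros2} for separable spaces, and the general case follows from the countable tightness of the weak topology (see also \cite{How}). Hence the s.w.l.s.c and the b.w.l.s.c functions coincide. Now use $(1)\Leftrightarrow(2)\Leftrightarrow(3)\Leftrightarrow(6)$ of Theorem \ref{t:fun}.
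\end{proof}

\begin{proof}[Proof of Corollary \ref{c:her}]
Suppose that every subset of $E$ is weakly Lindel\"of. Then every subset is also Lindel\"of for $bw$, being a countable union of bounded sets. By Theorem \ref{t:fun}, for each rational $q$ the set $\{f>q\}$ is covered by the $bw$--open sets $\{h>q\}$, where $h$ ranges over the b.w.\ continuous minorants of $f$. Taking countable subcovers, we obtain such minorants $h_n$ with $f=\sup_nh_n$. The functions $\max\{h_1,\dots,h_n\}$ form the required sequence.

Conversely, the approximation property implies that $E$ is weakly Lindel\"of, by Theorem \ref{t:fun}. Let $O$ be weakly open, and write its characteristic function as $\sup_nh_n$ with $h_n$ b.w.\ continuous. Then
\[
O=\bigcup_{n,k}\{x\in kB:h_n(x)\ge1/2\}
\]
is a countable union of weakly closed sets, hence weakly Lindel\"of. If all open subsets of a space are Lindel\"of, then so are all its subsets.
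\end{proof}

We close with examples and with comments on the hypotheses.

\begin{rem}
The unit vectors of $\ell_1[0,1]$ form an uncountable weakly closed discrete set. The spaces $\ell_\infty$, $L^\infty[0,1]$, $C[0,1]^*$ and $BV[0,1]$ contain copies of $\ell_1[0,1]$, so $bw$ is not regular on any of them.

Copies of $\ell_1$ are not the cause of this failure. The space $C[0,\omega_1]$ contains none. In it, the nonempty weakly closed sets
\[
\{x:x(\omega_1)=0,\ x=1\text{ on }[0,\alpha]\},\qquad\alpha<\omega_1,
\]
decrease to the empty set, so it is not weakly Lindel\"of. By Corollary \ref{c:seq} it carries a real--valued coercive s.w.l.s.c function with no s.w.\ continuous minorant.
\end{rem}

\begin{rem}
Theorem \ref{t:top} does not extend from the ball to all bounded closed convex sets. The set $\{x\in\ell_1[0,1]:x\ge0,\ \sum_tx_t=1\}$ is weakly metrizable, hence normal and paracompact, but it is not weakly Lindel\"of. For the same reason, the functions in Theorem \ref{t:set} cannot be replaced by functions defined only on $C$.
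\end{rem}

\begin{rem}
The hypothesis on $\ell_1$ in Corollary \ref{c:seq} is needed for both directions of the characterization by suprema. The space $\ell_1[0,1]$ is not weakly Lindel\"of. It has the Schur property, so its s.w.l.s.c functions are just the norm lower semicontinuous ones, and they are suprema of s.w.\ continuous functions.

In the other direction, let $E=(\sum_j\ell_2)_{\ell_1}$, which is separable. Let $e_{j,m}$ be the $m$th unit vector of the $j$th summand, and put
\[
A=\Bigl\{\sum_{k=1}^\infty2^{-k}e_{m_k,m_{k+1}}:m_1<m_2<\cdots\Bigr\}.
\]
A weakly convergent sequence in an $\ell_1$--sum has uniformly small tails. Along such a sequence in $A$ each index $m_k$ therefore stays bounded, and a subsequence converges in norm to a point of $A$. So the characteristic function $f$ of $E\setminus A$ is s.w.l.s.c, and $f(0)=1$.

Let $h$ be s.w.\ continuous with $h(0)>1/2$. Since $e_{j,m}\to0$ weakly as $m\to\infty$, we can choose $1=m_1<m_2<\cdots$ successively so that $h>1/2$ at every partial sum of the series above. Then $h\ge1/2$ at a point of $A$, so $h$ is not a minorant of $f$. A related failure of regularity for a sequential topology appears in \cite{Sch}. We do not characterize here the spaces containing $\ell_1$ in which the sequential statement holds.
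\end{rem}

\begin{rem}
Separable spaces satisfy the conditions of Corollary \ref{c:her}. Whether they are the only ones depends on the axioms of set theory. Under the continuum hypothesis, Kunen's nonseparable space $C(K)$ is hereditarily weakly Lindel\"of \cite{Neg}. Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system \cite{Tod}, and hence an uncountable weakly discrete subset.
\end{rem}

\end{document}
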